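\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lbd}{\lambda}
\newcommand{\Lbd}{\Lambda}
\newcommand{\bxi}{\bar\xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Bregman Multiplier Methods and Their Optimal Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

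\begin{abstract}
We consider accelerated Bregman proximal point and augmented Lagrangian methods with proximal parameters $\eta_k$. Yan and He proved the rate $\cO(1/(\sum_{k<T}\sqrt{\eta_k})^2)$ under the triangle scaling property, which excludes the entropy and hence the exponential multiplier method. We replace that property by a much weaker inequality, required only in expectation and only around the mean. For nondecreasing $\eta_k$ and a class of kernels containing the Shannon, von Neumann and Burg entropies, this inequality suffices for acceleration. A lower bound for deterministic methods in high dimension shows that it is also necessary. In particular, the exponential multiplier method, started above twice an optimal multiplier, can be accelerated to the full rate in dual value, primal objective and feasibility. The constant is absolute, no logarithm appears, and semidefinite constraints are allowed.
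\end{abstract}

\section{Introduction}
This paper concerns convex programs of the form
\begin{equation}\label{eq:primal}
\min_{x\in\cX}\;f(x)\quad\text{s.t.}\quad b-Ax\in\Lbd^*,
\end{equation}
where $f$ and $\cX$ are closed and convex, and $\Lbd^*$ is the dual of a product $\Lbd$ of lines, half-lines and semidefinite cones. This covers equalities, inequalities and linear matrix inequalities. With $L(x,\lbd)=f(x)+\ip{\lbd}{Ax-b}$, the dual problem is to maximize $d(\lbd)=\inf_{x\in\cX}L(x,\lbd)$ over $\Lbd$.

A kernel $h$ induces the divergence $D_h(\lbd,y)=h(\lbd)-h(y)-\ip{\nabla h(y)}{\lbd-y}$. One step of the Bregman augmented Lagrangian method (BALM) finds a saddle point $(x_{k+1},\lbd_{k+1})$ of
\begin{equation}\label{eq:saddle}
L(x,\lbd)-\tfrac1{\eta_k}D_h(\lbd,y_k)\quad\text{on }\cX\times\Lbd,
\end{equation}
with center $y_k=\lbd_k$. On the dual side this is the Bregman proximal point (BPP) method \cite{eckstein}, whose error after $T$ steps is at most $D_h(\lbd^*,\lbd_0)/\sum_{k<T}\eta_k$ \cite{chenteboulle}. The best known non-Euclidean instance is the exponential multiplier method \cite{tsengbertsekas,doljansky}, where $h$ is the entropy.

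G\"uler \cite{guler} accelerated the Euclidean method by extrapolating the center. Yan and He \cite{yanhe} extended his scheme to kernels with the triangle scaling property of \cite{hanzely},
\begin{equation}\label{eq:tsp}
D_h\big((1-\theta)\lbd+\theta\lbd',(1-\theta)\lbd+\theta\lbd''\big)\le G\theta^2D_h(\lbd',\lbd'')
\quad\forall\,\lbd,\lbd',\lbd''\in\inte\Lbd,\ \theta\in[0,1].
\end{equation}
Their main result is
\begin{equation}\label{eq:yh}
d(\lbd^*)-d(\lbd_T)\le\frac{4G\,D_h(\lbd^*,\lbd_0)}{\sigma_T^2},\qquad \sigma_T:=\sum_{k=0}^{T-1}\sqrt{\eta_k},
\end{equation}
together with a primal rate that equals $\cO(\ln T/T^2)$ for constant $\eta_k$.

However, the entropy has no finite $G$. Letting $\theta\to0$ in \eqref{eq:tsp} gives $(\lbd'-\lbd'')^2/(2\lbd)\le GD_h(\lbd',\lbd'')$ in one dimension, which fails for small $\lbd$. Small values cannot be avoided, since every inactive constraint has a zero multiplier. Thus \eqref{eq:yh} does not apply to the kernel used in all the experiments of \cite{yanhe}.

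\paragraph{Our contributions} We identify the condition that governs acceleration for a class of kernels which contains all powers $t^{-q}$, $0\le q\le2$, as second derivatives, in both scalar and matrix form.
\begin{enumerate}
\item We introduce \emph{centered triangle scaling}, in which $\lbd'$ is random and $\lbd=\lbd''=\EE\lbd'$. We construct a scheme that is accelerated under this condition alone, using one proximal step per iteration (Theorem~\ref{thm:main}).
\item For the Shannon and von Neumann entropies with $\lbd_0\succeq2\lbd^*$, we obtain \eqref{eq:yh} with an absolute constant in place of $G$. The same rate holds for the primal objective and the constraint violation (Corollary~\ref{cor:primal}). For scalar constraints the center has a closed form.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). This determines the optimal order of convergence for every kernel in the class and every compact convex set of multipliers (Corollary~\ref{cor:minimax}). For the entropy and multipliers with bounded $p$-th moment, the optimal rate is $T^{-(2-1/p)}$ (Corollary~\ref{cor:lp}).
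\end{enumerate}
Unlike \cite{yanhe}, our scheme requires nondecreasing $\eta_k$. In their original setting, we show separately that the logarithm in the primal rate can be removed (Section~\ref{sec:primal}).

\paragraph{Related work} Yang and Toh \cite{yangtoh} accelerate inexact BPP under a scaling property similar to \eqref{eq:tsp}. Recent work on multiplier methods gives an ergodic analysis in Bregman geometry \cite{laude} and accelerated rates in Euclidean geometry \cite{xinhe}. For relatively smooth objectives, the gradient methods of \cite{hanzely,scieur,yamashita} converge as $\cO(1/T^2)$ provided that certain quantities generated during the run stay bounded. The sufficient conditions in \cite{scieur,yamashita} assume an interior solution. Our bounds hold a priori, for nonsmooth $d$ and for solutions on the boundary.

On the negative side, gradient methods cannot beat $1/T$ for general kernels \cite{dragomir}, or for the entropy on a high-dimensional simplex \cite{aguirre}. The hard instances of \cite{aguirre} concentrate the solution on a few coordinates, so they do not conflict with our results.

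We borrow the coupling of the iterates from \cite{guler,yanhe} and the recovery of primal points from \cite{nesterov}. The Jensen gap used below is the Bregman information of \cite{banerjee}, and its convexity is familiar from the theory of $\Phi$-entropies \cite{chafai}. Deriving a strategy from an inequality in expectation is an idea from minimax analyses of online learning \cite{abernethy}. The lower bound combines a chain function, as in \cite{woodworth}, with the vertex counting behind the Shapley--Folkman lemma.

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:cts} and~\ref{sec:scheme} develop the new condition and the scheme. Section~\ref{sec:entropy} treats the entropy, Section~\ref{sec:primal} the primal rates, and Section~\ref{sec:lower} optimality.

\section{Preliminaries: kernels and proximal steps}\label{sec:prelim}
\begin{assumption}\label{ass:h}
We have $\Lbd=\prod_i\Lbd_i$ and $h(\lbd)=\sum_ih_i(\lbd^{(i)})$, with finitely many factors of the following types.
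\begin{enumerate}
\item[(E)] $\Lbd_i=\RR$ and $h_i(t)=t^2/2$.
\item[(S)] $\Lbd_i=\RR_+$ and $h_i=\varphi$, where $\varphi''$ is positive, convex and nonincreasing on $(0,\infty)$, and $t^2\varphi''(t)$ is nondecreasing.
\item[(M)] $\Lbd_i=\mathbb S^m_+$ and $h_i=\tr\varphi$, where $0<\varphi''(t)=\nu_0+\int_{[0,\infty)}(t+s)^{-2}\nu(ds)<\infty$ for $t>0$, with $\nu_0\ge0$ and $\nu$ a nonnegative measure.
\end{enumerate}
Here $\varphi$ and $m$ may depend on $i$, and $\varphi(0):=\varphi(0+)\in(-\infty,\infty]$.
\end{assumption}

For $0\le q\le2$, the choice $\varphi''(t)=t^{-q}$ is of both types (S) and (M); take $\nu(ds)\propto s^{1-q}ds$ when $0<q<2$. The values $q=0,1,2$ give the Euclidean kernel, the entropy and the Burg (log-determinant) kernel.

We write $z\preceq z'$ if $z'-z\in\Lbd$. Let $\cD=\prod_i\cD_i$, where $\cD_i=\inte\Lbd_i$ if $\varphi'(0+)=-\infty$ and $\cD_i=\Lbd_i$ otherwise. Then $\nabla h$ is continuous on $\cD$, and $\alpha\cD+\Lbd\subseteq\cD$ for $\alpha>0$. With $H_z[e]=\ip{\nabla^2h(z)e}{e}$, Taylor's formula reads
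\begin{equation}\label{eq:taylor}
D_h(z,y)=\int_0^1(1-t)\,H_{y+t(z-y)}[z-y]\,dt\in[0,\infty],\qquad z\in\Lbd,\ y\in\inte\Lbd.
\end{equation}
For a factor of type (M), the Daleckii--Krein formula \cite[Ch.~V]{bhatia} gives $H_z[e]=\sum_{j,l}\frac{\varphi'(z_j)-\varphi'(z_l)}{z_j-z_l}e_{jl}^2$ in an eigenbasis of $z$. Hence
\begin{equation}\label{eq:mix}
H_z[e]=\nu_0\tr e^2+\int\tr\big[(z+sI)^{-1}e\,(z+sI)^{-1}e\big]\,\nu(ds).
\end{equation}
The integrand is the Hessian of $-\log\det(z+sI)$. An inequality that is linear in the Hessian therefore needs to be checked only for three \emph{elementary} kernels: the quadratic, a scalar kernel of type (S), and $-\log\det(\cdot+sI)$.

\begin{lemma}\label{lem:hess}
For each $e$, the map $z\mapsto H_z[e]$ is convex on $\inte\Lbd$. If $z\in\inte\Lbd$, $0<\alpha\le1$ and $z'\succeq\alpha z$, then $H_{z'}[e]\le\alpha^{-2}H_z[e]$. Moreover, for fixed $z\in\cD$, we have $D_h(z,y)\to\infty$ as $\|y\|\to\infty$ in $\cD$.
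\end{lemma}
\begin{proof}
The first two claims are immediate for quadratics and for type (S). For the log-determinant, a congruence reduces convexity to the case $z+sI=I$. There the second derivative in a direction $g$ is $4\tr(g^2e^2)+2\tr(gege)$, which is nonnegative by Cauchy--Schwarz. The second claim follows from $(z'+sI)^{-1}\preceq\alpha^{-1}(z+sI)^{-1}$.

In types (S) and (M), $\varphi''(s)\ge\varphi''(1)/s^2$ for $s\ge1$. So $D_\varphi(a,t)=\int_a^t(s-a)\varphi''(s)\,ds\to\infty$ as $t\to\infty$. For matrices $z,y$ with eigenpairs $(z_j,g_j)$ and $(y_l,g_l')$,
\[
D_h(z,y)=\sum_{j,l}\ip{g_j}{g'_l}^2D_\varphi(z_j,y_l)\ge\min_jD_\varphi(z_j,\max_ly_l).
\]
This proves the last claim, type (E) being obvious.
\end{proof}

Outside Section~\ref{sec:primal}, $d$ may be any proper closed concave function on $\Lbd$.

\begin{assumption}\label{ass:d}
The function $d$ has a maximizer $\lbd^*$. For all $y\in\cD$ and $\eta>0$, the function $d-\frac1\eta D_h(\cdot,y)$ attains its maximum over $\Lbd$, with a finite value, at a point of $\cD$.
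\end{assumption}

Let $\lbd_{k+1}$ be this point for $(y_k,\eta_k)$. The optimality condition and the three-point identity \cite{chenteboulle} give, for all $\lbd\in\Lbd$,
\begin{equation}\label{eq:cut}
d(\lbd)\le\ell_k(\lbd):=d(\lbd_{k+1})+\tfrac1{\eta_k}\ip{\nabla h(\lbd_{k+1})-\nabla h(y_k)}{\lbd-\lbd_{k+1}},
\end{equation}
and, for all $\lbd\in\dom h$,
\begin{equation}\label{eq:three}
\ell_k(\lbd)\le d(\lbd_{k+1})+\tfrac1{\eta_k}\big(D_h(\lbd,y_k)-D_h(\lbd,\lbd_{k+1})\big).
\end{equation}
Both assumptions are in force from now on.

\section{Centered triangle scaling}\label{sec:cts}
By a \emph{random point} we mean a finitely supported random element $\xi$ of $\Lbd$ whose mean $\bxi$ lies in $\inte\Lbd$. Randomness appears only in the analysis. The Jensen gap $J(\xi)=\EE h(\xi)-h(\bxi)$ satisfies
\begin{equation}\label{eq:bv}
\EE D_h(\xi,y)=J(\xi)+D_h(\bxi,y),\qquad y\in\cD.
\end{equation}
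Fix a starting point $\lbd_0\in\inte\Lbd$.

\begin{definition}
A function $\rho:\Lbd\to[0,\infty]$ is a \emph{scaling bound at} $\theta\in(0,1]$ if $\rho(\lbd_0)<\infty$, $\rho\ge D_h(\cdot,\lbd_0)$, and every random point satisfies
\begin{equation}\label{eq:cts}
\EE D_h\big((1-\theta)\bxi+\theta\xi,\;\bxi\big)\le\theta^2\,\EE\rho(\xi).
\end{equation}
\end{definition}

Under \eqref{eq:tsp}, $\rho=GD_h(\cdot,\lbd_0)$ is a scaling bound at every $\theta$: take $\lbd=\lbd''=\bxi$ and $\lbd'=\xi$, and use \eqref{eq:bv}. But \eqref{eq:cts} is far weaker. For the scalar entropy and $0\le\xi\le U$, the curvature $1/\bxi$ is offset by a variance of at most $U\bxi$.

An algorithm, however, works around its current iterate rather than around $\bxi$. The next two lemmas bridge this difference. Fix a random point $\xi$, and for $u\in\Lbd$ and $\theta>0$ define
\[
V(u,\theta):=\theta^{-2}J(u+\theta\xi)=\EE\int_0^1(1-t)\,H_{u+\theta((1-t)\bxi+t\xi)}[\xi-\bxi]\,dt.
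\]
By Lemma~\ref{lem:hess}, $V$ is jointly convex, and
\begin{equation}\label{eq:scale}
V(u',\theta')\le\alpha^{-2}V(u,\theta)\quad\text{whenever }u'\succeq\alpha u,\ \ \theta'\ge\alpha\theta,\ \ 0<\alpha\le1.
\end{equation}
In the following key estimate, $c$ will be the output of a proximal step, over which we have no control.

\begin{lemma}\label{lem:shift}
Let $u\in\Lbd$, $c\in\cD$, $\tau>0$, and put $E=\tau^{-2}\EE D_h(u+\tau\xi,c)$. Then $V(c,\tau)\le E$, and for every $\gamma>0$,
\begin{equation}\label{eq:shift}
(1+\gamma)V(c,\tau)\le E+\gamma V\big(\tfrac{\tau}{2\gamma}\bxi,\tau\big).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:shift} as $\gamma\downarrow0$, because $V(\frac\tau{2\gamma}\bxi,\tau)\le V(\bxi,\tau)<\infty$ for small $\gamma$. To prove \eqref{eq:shift}, we may assume $u,c\in\inte\Lbd$ by continuity. By \eqref{eq:taylor}, each term is linear in the Hessian, so by \eqref{eq:mix} and Tonelli's theorem we may assume that $h$ is elementary. For the quadratic, $V$ is constant, and it is at most $E$ by \eqref{eq:bv}.

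For the other two kernels, $\nabla h$ is monotone and concave with respect to $\preceq$. Put $\zeta=\tau\xi$ and $\phi(v)=J(v+\zeta)$, a convex function of $v$, and let
\[
\Gamma:=-\nabla\phi(c)=\nabla h(c+\bar\zeta)-\EE\nabla h(c+\zeta).
\]
Concavity gives $\Gamma\succeq0$, and monotonicity gives $\Gamma\preceq\nabla h(c+\bar\zeta)-\nabla h(c)$. By concavity again,
\[
\nabla h(c)\preceq\nabla h(c)+t\Gamma\preceq\nabla h(c+t\bar\zeta),\qquad t\in[0,1].
\]
Hence there is a $C^1$ path $c_t$ with
\[
\nabla h(c_t)=\nabla h(c)+t\Gamma,\qquad c\preceq c_t\preceq c+t\bar\zeta.
\]
In the scalar case this holds because $\varphi''>0$. In the matrix case, take $c_t=((c+sI)^{-1}-t\Gamma)^{-1}-sI$ and use that inversion reverses the order.

Along this path, $\frac{d}{dt}D_h(u+\bar\zeta,c_t)=-\ip{\Gamma}{u+\bar\zeta-c_t}$. Since $D_h(u+\bar\zeta,c_1)\ge0$ and $\Gamma\succeq0$,
\[
D_h(u+\bar\zeta,c)\ge\int_0^1\ip{\Gamma}{u+\bar\zeta-c_t}\,dt\ge\ip{\Gamma}{u-c}+\tfrac12\ip{\Gamma}{\bar\zeta}.
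\]
Adding the convexity inequality $\phi(u)\ge\phi(c)-\ip{\Gamma}{u-c}$ and using \eqref{eq:bv}, we get
\[
\tau^2E\ge\phi(c)+\tfrac12\ip{\Gamma}{\bar\zeta}.
\]
Finally, convexity and $\ip{\Gamma}{c}\ge0$ give $\phi(\bar\zeta/(2\gamma))\ge\phi(c)-\frac1{2\gamma}\ip{\Gamma}{\bar\zeta}$. Multiplying this by $\gamma$ and adding it to the previous inequality yields \eqref{eq:shift}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $u,c,\tau,E$ be as in Lemma~\ref{lem:shift}. Let $\theta\in(0,1)$ satisfy $\theta\ge(1-\theta)\tau$, and let $\rho$ be a scaling bound at $\theta$. Then
\[
V\big((1-\theta)c,\theta\big)\le(1-\theta)E+512\,\theta\,\EE\rho(\xi).
\]
\end{lemma}
\begin{proof}
Write $P=\EE\rho(\xi)$. We have $V((1-\theta)\bxi,\theta)\le P$ by \eqref{eq:cts}, and $V(0,1)\le\EE D_h(\xi,\lbd_0)\le P$ by \eqref{eq:bv}.

\emph{Case 1: $\theta\ge1/8$.} By \eqref{eq:scale}, the left side is at most $\theta^{-2}V(0,1)\le512\,\theta P$.

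\emph{Case 2: $\tau\le4\theta/5$.} Then $\theta\ge(1-\theta)\tau+\theta/5$. By \eqref{eq:scale}, joint convexity and Lemma~\ref{lem:shift},
\[
V((1-\theta)c,\theta)\le(1-\theta)V(c,\tau)+\theta V(0,\tfrac15)\le(1-\theta)E+25\,\theta P.
\]

\emph{Case 3: $\theta<1/8$ and $\tau>4\theta/5$.} Put $\gamma=(1-\theta)^{-3}-1$. This is convex in $\theta$ and equals $169/343<1/2$ at $\theta=1/8$. So $\gamma\le4\theta$ and $\tau/(2\gamma)\ge1/10$. By \eqref{eq:scale} with $\alpha=1/10$,
\[
V(\tfrac\tau{2\gamma}\bxi,\tau)\le100\,V((1-\theta)\bxi,\theta)\le100P.
\]
Now use \eqref{eq:scale} with $\alpha=1-\theta$, and then \eqref{eq:shift}:
\[
V((1-\theta)c,\theta)\le(1-\theta)(1+\gamma)V(c,\tau)\le(1-\theta)E+400\,\theta P.\qedhere
\]
\end{proof}

\section{An acceleration scheme for the Bregman proximal point method}\label{sec:scheme}
Let $0<\eta_0\le\eta_1\le\cdots$ and $K=24^3$. With $\sigma_0=0$, define
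\[
a_k=\sigma_{k+1}^3-\sigma_k^3,\qquad\theta_k=\frac{a_k}{\sigma_{k+1}^3},\qquad w_k=\frac{\sigma_{k+1}^3}{\eta_k},\qquad z_k(\lbd)=(1-\theta_k)\lbd_k+\theta_k\lbd.
\]
Note that $\theta_0=1$, and $\theta_k<1$ for $k\ge1$. We use cubic weights because, with the usual quadratic ones, the errors from Lemma~\ref{lem:step} would add up to a logarithm.

\begin{lemma}\label{lem:par}
For $k\ge0$, we have $\frac1{k+1}\le\frac{\sqrt{\eta_k}}{\sigma_{k+1}}\le\theta_k\le\frac{3\sqrt{\eta_k}}{\sigma_{k+1}}$. For $k\ge1$,
\[
\theta_k\ge(1-\theta_k)\theta_{k-1},\qquad(1-\theta_k)w_k\theta_k^2\le w_{k-1}\theta_{k-1}^2,\qquad w_k\theta_k^3\le27\sqrt{\eta_k}.
\]
\end{lemma}
\begin{proof}
The bounds on $\theta_k$, and hence the last inequality, follow from $a_k=\sqrt{\eta_k}(\sigma_{k+1}^2+\sigma_{k+1}\sigma_k+\sigma_k^2)$. This formula also gives $a_k\ge a_{k-1}$, which is the first displayed inequality.

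The second one is equivalent to $\theta_k/\sqrt{\eta_k}\le\theta_{k-1}/\sqrt{\eta_{k-1}}$. Let $t=\sqrt{\eta_{k-1}}/\sigma_k\le1$ and $t'=\sqrt{\eta_k}/\sigma_k\ge t$. Concavity of $1-(1+t)^{-3}$ gives
\[
\frac{\theta_k}{t'}=\frac{1-(1+t')^{-3}}{t'}\le\frac{1-(1+t)^{-3}}{t}\le\frac{1-(1-t)^3}{t}=\frac{\theta_{k-1}}t.\qedhere
\]
\end{proof}

Let $\rho_k$ be a scaling bound at $\theta_k$. We look for a center $y_k$ that works for all comparison points at once:
\begin{equation}\label{eq:rule}
w_kD_h(z_k(\lbd),y_k)\le w_{k-1}D_h(z_{k-1}(\lbd),\lbd_k)+K\sqrt{\eta_k}\,\rho_k(\lbd)\qquad\forall\lbd\in\dom\rho_k.
\end{equation}
This condition involves the last two iterates, but not $d$.

\begin{lemma}\label{lem:exist}
For $k\ge1$ and arbitrary $\lbd_{k-1},\lbd_k\in\cD$, there is $v_k\in\Lbd$ such that $y_k=z_k(v_k)\in\cD$ satisfies \eqref{eq:rule}.
\end{lemma}
\begin{proof}
Let $g(\lbd,v)$ be the left side of \eqref{eq:rule} minus the right side, with $y_k=z_k(v)$. It is finite for $\lbd\in\dom\rho_k$ and continuous in $v\in\Lbd$.

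Let $\xi$ be a random point with values in $\dom\rho_k$. Apply Lemma~\ref{lem:step} with $u=(1-\theta_{k-1})\lbd_{k-1}$, $c=\lbd_k$, $\tau=\theta_{k-1}$ and $\theta=\theta_k$. Together with Lemma~\ref{lem:par} and $27\cdot512=K$, this gives
\begin{align*}
w_k\EE D_h(z_k(\xi),z_k(\bxi))&=w_k\theta_k^2\,V((1-\theta_k)\lbd_k,\theta_k)\\
&\le w_{k-1}\EE D_h(z_{k-1}(\xi),\lbd_k)+K\sqrt{\eta_k}\,\EE\rho_k(\xi).
\end{align*}
Thus $\EE g(\xi,\bxi)\le0$. Adding an atom of vanishing mass at $\lbd_0$ extends this inequality to means on the boundary of $\Lbd$.

We now use Fan's lemma \cite[Lemma~1]{fan}. It states that closed sets $C_\lbd$, indexed by points $\lbd$ of the same space, have a common point if one of them is compact and the convex hull of any finitely many indices is covered by the corresponding sets. Take $C_\lbd=\{v\in\Lbd:g(\lbd,v)\le0\}$ for $\lbd\in\dom\rho_k$. These sets are compact by Lemma~\ref{lem:hess}. The covering condition holds because $\EE g(\xi,\bxi)\le0$ forces $\bxi\in C_\lbd$ for some atom $\lbd$ of $\xi$. Any common point serves as $v_k$.
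\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\lbd_0\in\inte\Lbd$, nondecreasing $\{\eta_k\}$, scaling bounds $\rho_k$ at $\theta_k$}
\For{$k\ge0$}{
If $k=0$, set $y_0=\lbd_0$; otherwise choose $y_k\in\cD$ satisfying \eqref{eq:rule}\;
$\lbd_{k+1}=\argmax_{\lbd\in\Lbd}\{d(\lbd)-\frac1{\eta_k}D_h(\lbd,y_k)\}$\;
}
\caption{Centered accelerated BPP}\label{alg}
\end{algorithm}

Let $\bar\ell_T=\sigma_T^{-3}\sum_{k<T}a_k\ell_k$. By \eqref{eq:cut}, this is an affine majorant of $d$.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is well defined, and for all $T\ge1$ and $\lbd\in\Lbd$,
\begin{equation}\label{eq:main}
d(\lbd)-d(\lbd_T)\le\bar\ell_T(\lbd)-d(\lbd_T)\le\frac K{\sigma_T^3}\sum_{k=0}^{T-1}\sqrt{\eta_k}\,\rho_k(\lbd)\le\frac{K\max_{k<T}\rho_k(\lbd)}{\big(\sum_{k=0}^{T-1}\sqrt{\eta_k}\big)^2}.
\end{equation}
\end{theorem}
\begin{proof}
The centers exist by Lemma~\ref{lem:exist}. We may assume that $\rho_k(\lbd)<\infty$ for all $k<T$. Since $\ell_k$ is affine, \eqref{eq:cut} and \eqref{eq:three} give
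\begin{align*}
\sigma_k^3d(\lbd_k)+a_k\ell_k(\lbd)&\le\sigma_{k+1}^3\ell_k(z_k(\lbd))\\
&\le\sigma_{k+1}^3d(\lbd_{k+1})+w_k\big(D_h(z_k(\lbd),y_k)-D_h(z_k(\lbd),\lbd_{k+1})\big),
\end{align*}
where the first term is absent for $k=0$. Summing over $k<T$ and applying \eqref{eq:rule},
\[
\sigma_T^3\big(\bar\ell_T(\lbd)-d(\lbd_T)\big)\le w_0D_h(\lbd,\lbd_0)+K\sum_{k=1}^{T-1}\sqrt{\eta_k}\,\rho_k(\lbd).
\]
It remains to note that $w_0=\sqrt{\eta_0}$ and $D_h(\lbd,\lbd_0)\le\rho_0(\lbd)$.
\end{proof}

\paragraph{Remark} If $h$ also satisfies \eqref{eq:tsp}, the choice $\rho_k=GD_h(\cdot,\lbd_0)$ recovers \eqref{eq:yh} up to the constant, which we have not optimized. Note also that the bound at a given $\lbd$ uses \eqref{eq:rule} only at that $\lbd$.

\section{Two forms of the entropic method}\label{sec:entropy}
In this section every factor has $\varphi(t)=t\log t-t$, and $\lbd_0^{(i)}=U_iI$ with $U_i>0$. Scalars are treated as $1\times1$ matrices, and $\tr$ sums over all factors. With $\log_+=\max\{\log,0\}$, define
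\[
\Psi(\lbd)=\sum_i\tr\big[\lbd^{(i)}\log_+(\lbd^{(i)}/U_i)\big].
\]
This quantity vanishes when $\lbd\preceq\lbd_0$.

\subsection{General form}
\begin{lemma}\label{lem:ent}
For the entropy on $\mathbb S^m_+$, every random point $\xi$, and all $U>0$ and $\theta\in(0,1]$,
\[
\EE D_h((1-\theta)\bxi+\theta\xi,\bxi)\le\theta^2mU+\theta\,\EE\tr[\xi\log_+(\xi/U)].
\]
\end{lemma}
\begin{proof}
By continuity, assume that $\xi$ is positive definite. Put $z=(1-\theta)\bxi+\theta\xi$ and $M=\log z-\log\bxi$. Since $\EE z=\bxi$, the left side equals $\EE\tr(zM)$. Operator concavity of the logarithm gives $\EE M\preceq0$, so the left side is at most $\theta\,\EE\tr(\xi M)$.

Let $\xi_U=\min\{\xi,U\}$, defined spectrally. Expanding $D_h(\xi,\exp(\log\xi_U+M))\ge0$ yields
\[
\tr(\xi M)\le\tr[\xi\log_+(\xi/U)]-\tr\xi+\tr\exp(\log\xi_U-\log\bxi+\log z).
\]
Put $R_s=(\bxi+sI)^{-1}$. Lieb's triple matrix inequality \cite[Theorem~7]{lieb}, valid for any three positive definite matrices, states that
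\[
\tr\exp(\log\xi_U-\log\bxi+\log z)\le\int_0^\infty\tr(\xi_UR_szR_s)\,ds.
\]
We have $z\preceq\bxi+\theta\xi$ and $\xi_U\preceq UI$, while $\int_0^\infty R_s\bxi R_s\,ds=I$ and $\int_0^\infty R_s^2\,ds=\bxi^{-1}$. So the integral is at most $\tr\xi_U+\theta U\tr(\bxi^{-1}\xi)$. The claim follows from $\tr\xi_U\le\tr\xi$ and $\EE\tr(\bxi^{-1}\xi)=m$.
\end{proof}

Since $\theta_k\ge1/(k+1)$ and $D_h(\cdot,\lbd_0)\le\tr\lbd_0+\Psi$, the function $\rho_k=\tr\lbd_0+(k+1)\Psi$ is a scaling bound at $\theta_k$. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor:ent}
With this choice of $\rho_k$, for all $T\ge1$ and $\lbd\in\Lbd$,
\begin{equation}\label{eq:ent}
d(\lbd)-d(\lbd_T)\le\bar\ell_T(\lbd)-d(\lbd_T)\le\frac{K\big(\tr\lbd_0+T\Psi(\lbd)\big)}{\sigma_T^2}.
\end{equation}
\end{corollary}

Only the part of $\lbd^*$ that exceeds $\lbd_0$ is charged at the unaccelerated rate. If no bound on $\lbd^*$ is known, pick any positive sequence $\omega_k\uparrow\infty$. Build $\rho_k$ from Lemma~\ref{lem:ent} with $U=\omega_kU_i$, and add $D_h(\cdot,\lbd_0)$. The $\log_+$ term then vanishes at $\lbd^*$ for all large $k$, so \eqref{eq:main} gives the rate $\cO(\omega_T/\sigma_T^2)$ on every instance.

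\subsection{Closed form}
Let $\Lbd=\RR^m_+$. With all operations taken coordinatewise, define
\[
l_k=(1-\theta_k)\lbd_k,\qquad r_k=l_k+\theta_k\lbd_0,\qquad c_k=\exp\frac{\varphi(r_k)-\varphi(l_k)}{r_k-l_k}.
\]
For $k\ge1$, put $\beta_k=a_{k-1}\eta_k/(a_k\eta_{k-1})$ and
\begin{equation}\label{eq:closed}
y_k=\min\Big\{r_k,\ \max\big\{l_k,\ c_k\,(\lbd_k/c_{k-1})^{\beta_k}\big\}\Big\}.
\end{equation}
This is a clipped multiplicative extrapolation, and it costs $\cO(m)$ operations.

\begin{proposition}\label{prop:closed}
With $y_0=\lbd_0$ and the centers \eqref{eq:closed}, the bound \eqref{eq:ent} holds for all $0\le\lbd\le\lbd_0$.
\end{proposition}
\begin{proof}
Fix a coordinate, with starting value $U$, and let
\begin{align*}
g_0(y)&=w_kD_\varphi(l_k,y)-w_{k-1}D_\varphi(l_{k-1},\lbd_k),\\
g_1(y)&=w_kD_\varphi(r_k,y)-w_{k-1}D_\varphi(r_{k-1},\lbd_k).
\end{align*}
Lemma~\ref{lem:exist} in dimension one, read at $\lbd=0$ and $\lbd=U$, provides $y>0$ with $\max\{g_0(y),g_1(y)\}\le K\sqrt{\eta_k}\,U$.

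Both functions decrease on $(0,l_k]$ and increase on $[r_k,\infty)$. In between, $g_0$ increases and $g_1$ decreases. Moreover,
\[
g_0(y)-g_1(y)=w_k\theta_kU\big(\log(y/c_k)-\beta_k\log(\lbd_k/c_{k-1})\big).
\]
Hence \eqref{eq:closed} minimizes $\max\{g_0,g_1\}$. Summing over coordinates shows that \eqref{eq:rule} holds at every vertex of the box $[0,\lbd_0]$. So \eqref{eq:ent} holds at the vertices, and it extends to the box because $\bar\ell_T$ is affine.
\end{proof}

\section{Accelerated Bregman multiplier methods}\label{sec:primal}
We return to \eqref{eq:primal}. Assume that $L$ has a saddle point $(x^*,\lbd^*)$, and that each subproblem \eqref{eq:saddle} has a saddle point with $\lbd_{k+1}\in\cD$. Solving \eqref{eq:saddle} carries out the proximal step of Algorithm~\ref{alg}. Define
\[
\tilde x_T=\sigma_T^{-3}\sum_{k=0}^{T-1}a_kx_{k+1}.
\]

\begin{theorem}\label{thm:primal}
For all $\lbd\in\Lbd$, we have $L(\tilde x_T,\lbd)-f(x^*)\le\bar\ell_T(\lbd)-d(\lbd_T)$. In particular, the left side obeys the bounds of Theorem~\ref{thm:main}, Corollary~\ref{cor:ent} and Proposition~\ref{prop:closed} in their respective settings.
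\end{theorem}
\begin{proof}
Optimality in $x$ gives $L(x_{k+1},\lbd_{k+1})=d(\lbd_{k+1})$. Optimality in $\lbd$ gives
\[
\ip{Ax_{k+1}-b}{\lbd-\lbd_{k+1}}\le\tfrac1{\eta_k}\ip{\nabla h(\lbd_{k+1})-\nabla h(y_k)}{\lbd-\lbd_{k+1}}.
\]
Adding the two relations, we obtain
\begin{equation}\label{eq:Lcut}
L(x_{k+1},\lbd)\le\ell_k(\lbd).
\end{equation}
Now average, and use the convexity of $L(\cdot,\lbd)$ and weak duality.
\end{proof}

\begin{corollary}\label{cor:primal}
Use the entropy with either form of Section~\ref{sec:entropy}, and suppose that $2\lbd^*\preceq\lbd_0$. Then for all $T\ge1$,
\[
\max\Big\{d(\lbd^*)-d(\lbd_T),\ |f(\tilde x_T)-f(x^*)|,\ \tfrac12\ip{\lbd_0}{[A\tilde x_T-b]_+}\Big\}
\le\frac{K\tr\lbd_0}{\sigma_T^2}\le\frac{7K\,D_h(\lbd^*,\lbd_0)}{\sigma_T^2},
\]
where $[\cdot]_+$ denotes the spectral positive part.
\end{corollary}
\begin{proof}
The dual bound is \eqref{eq:ent}. Let $\varepsilon=K\tr\lbd_0/\sigma_T^2$, $\Delta=f(\tilde x_T)-f(x^*)$ and $v=\ip{\lbd_0}{[A\tilde x_T-b]_+}$. Maximizing the bound of Theorem~\ref{thm:primal} over $0\preceq\lbd\preceq\lbd_0$ gives $\Delta+v\le\varepsilon$. From $L(\tilde x_T,\lbd^*)\ge f(x^*)$ we get $\Delta\ge-v/2$. Hence $v\le2\varepsilon$ and $|\Delta|\le\varepsilon$. For the last inequality, $D_\varphi(t,U)\ge\frac{1-\ln2}2U\ge U/7$ whenever $0\le t\le U/2$.
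\end{proof}

\paragraph{Discussion} Inequality \eqref{eq:Lcut} also sharpens the primal result of Yan and He for their own algorithm. Under \eqref{eq:tsp} and for arbitrary $\eta_k>0$, they construct in \cite[Section~5.2]{yanhe} positive weights $a_k'$ such that
\[
\sum_{k<T}a_k'\big(\ell_k(\lbd)-d(\lbd_T)\big)\le GD_h(\lbd,\lbd_0),\qquad\sum_{k<T}a_k'\ge\sigma_T^2/4.
\]
By \eqref{eq:Lcut}, their weighted average $\tilde x'_T$ satisfies $L(\tilde x'_T,\lbd)-f(x^*)\le4GD_h(\lbd,\lbd_0)/\sigma_T^2$. The factor $\ln T$ is therefore unnecessary in their setting too.

\section{Optimality of the rates}\label{sec:lower}
Equip $\Lbd^n$ with the kernel $h_n(\lbd)=\sum_{i=1}^nh(\lbd^{[i]})$, where $\lbd^{[i]}\in\Lbd$. A \emph{$T$-step method} chooses centers $y_0,\dots,y_{T-1}\in\cD^n$ and receives $\lbd_{k+1}$ and $d(\lbd_{k+1})$ after choosing $y_k$. It then outputs a point $\hat\lbd$. Each choice is an arbitrary deterministic function of the previous answers.

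\begin{theorem}\label{thm:lower}
Let $\eta_0,\dots,\eta_{T-1}>0$, and let $\xi$ be a nonconstant random point in $\dom h$. Put
\[
\delta_j=\frac{\sqrt{\eta_j}}{2\sigma_T},\qquad\kappa=\min_{j<T}\ \delta_j^{-2}\,\EE D_h\big((1-\delta_j)\bxi+\delta_j\xi,\bxi\big).
\]
For all sufficiently large $n$ and every $T$-step method, there is a polyhedral concave $d$ satisfying Assumption~\ref{ass:d}, with a maximizer $\lbd^*$, such that
\[
d(\lbd^*)-d(\hat\lbd)\ge\frac{n\kappa}{16\sigma_T^2}.
\]
Moreover, $\frac1n\sum_iF(\lbd^{*[i]})\le\EE F(\xi)$ for every convex $F:\Lbd\to(-\infty,\infty]$.
\end{theorem}
\begin{proof}
Set $\eta_T=\eta_{T-1}$, $\delta_T=\delta_{T-1}$, $\gamma=n\kappa/(8\sigma_T^2)$ and $c=(\bxi,\dots,\bxi)$. Since $\sum_{j\le T}\delta_j\le1$, we can fix disjoint sets $I_0,\dots,I_T\subseteq\{1,\dots,n\}$ with $|I_j|=\lfloor n\delta_j\rfloor$. Let $\xi$ have atoms $\xi_1,\dots,\xi_r$ with probabilities $\mu_1,\dots,\mu_r>0$.

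\emph{Hidden directions.} Given any vectors $q_0,\dots,q_j$, we construct a direction $e_j$ that is orthogonal to them and supported on $I_j$. Consider the nonnegative matrices $(\pi_{il})_{i\in I_j,\,l\le r}$ with row sums $1$ and column sums $|I_j|\mu_l$, for which the vector with components $e_j^{[i]}=\sum_l\pi_{il}\xi_l-\bxi$ is orthogonal to $q_0,\dots,q_j$. They form a polytope, which contains $\pi_{il}=\mu_l$.

Take a vertex. It has at most $|I_j|+r+T+1$ nonzero entries, so at most $r+T+1$ of its rows are not unit vectors. Consequently, for each $l$, we have $e_j^{[i]}=\xi_l-\bxi$ for at least $|I_j|\mu_l-(r+T+1)$ indices $i$. For large $n$ this number is at least $n\delta_j\mu_l/2$. The convex function $\psi_j(t)=D_{h_n}(c+te_j,c)$ thus satisfies
\begin{equation}\label{eq:psi}
\psi_j(0)=0,\qquad\psi_j(\delta_j)\ge\tfrac12n\delta_j^3\kappa=\gamma\eta_j\delta_j.
\end{equation}
In particular, $e_j\ne0$.

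\emph{The objective.} For $t\in[0,1]^{T+1}$, let $\lbd(t)=c+\sum_jt_je_j$ and
\[
d(\lbd(t))=\gamma\Big(t_0-\sum_{j=0}^{T-1}[t_j-t_{j+1}-\delta_j]_+\Big),
\]
with $d=-\infty$ elsewhere. The maximum $\gamma$ is attained at $\lbd^*=\lbd(1,\dots,1)$. Jensen's inequality and the column sums give the claim about $F$. The domain of $d$ is compact and contains the interior point $c$. At points of this domain outside $\cD^n$, the derivative of $h_n$ towards $c$ is $-\infty$. So Assumption~\ref{ass:d} holds.

\emph{The answers.} On receiving $y_k$, set $q_k=\nabla h_n(y_k)-\nabla h_n(c)$ and construct $e_k$. On receiving $\hat\lbd$, set $q_T=\hat\lbd-c$ and construct $e_T$. Up to a constant, the $k$-th proximal objective is
\[
\Phi_k(t)=d(\lbd(t))-\frac1{\eta_k}\sum_{j=0}^T\big(\psi_j(t_j)-t_j\ip{q_k}{e_j}\big),
\]
where $\ip{q_k}{e_j}=0$ for $j\ge k$. We answer with its maximizer subject to $t_j=0$ for $j>k$. This answer and its value depend only on $y_k$ and $e_0,\dots,e_k$.

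To see that the answer is correct, take any $t$. Define $t'$ by keeping $t_j$ for $j<k$, and setting $t_k'=\min\{t_k,\delta_k\}$ and $t_j'=0$ for $j>k$. The terms $[\cdot]_+$ with $j\ge k$ vanish at $t'$, so $d$ decreases by at most $\gamma(t_k-t_k')$. By \eqref{eq:psi} and convexity, $\psi_k/\eta_k$ decreases by at least this amount. The terms $\psi_j$ with $j>k$ do not increase. Hence $\Phi_k(t')\ge\Phi_k(t)$, and the answer is the unique maximizer of $\Phi_k$.

\emph{The error.} If $\hat\lbd\notin\dom d$, there is nothing to prove. Otherwise $\hat\lbd=\lbd(t)$, and $t_T\|e_T\|^2=\ip{q_T}{e_T}=0$. Telescoping then gives $d(\hat\lbd)\le\gamma\sum_{j<T}\delta_j=\gamma/2$.
\end{proof}

For the rest of the section, let $\eta_k\equiv\eta$ and $\delta=1/(2T)$. The lower bound becomes
\begin{equation}\label{eq:lowconst}
d(\lbd^*)-d(\hat\lbd)\ge\frac n{4\eta}\,\EE D_h\big((1-\delta)\bxi+\delta\xi,\bxi\big).
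\end{equation}
This is a converse to Theorem~\ref{thm:main}. Suppose that $F$ is convex and that, for every $n$, some method guarantees the error $\sum_iF(\lbd^{*[i]})/(\eta T^2)$ for all $d$ and all maximizers $\lbd^*$. Then \eqref{eq:cts} holds on $\dom h$ at $\theta=\delta$, with $\rho=16F$.

Next, let $Q\subseteq\dom h$ be compact and convex with $\lbd_0\in Q$, and put
\[
R=\max_{\lbd\in Q}D_h(\lbd,\lbd_0),\qquad\Omega(\theta)=\sup_{\xi\text{ in }Q}\EE D_h\big((1-\theta)\bxi+\theta\xi,\bxi\big).
\]
Let $\mathcal E_{T,n}$ be the minimax error of $T$-step methods over all $d$ that satisfy Assumption~\ref{ass:d} and have a maximizer in $Q^n$. Let $\mathcal E_T=\sup_n\mathcal E_{T,n}/n$.

\begin{corollary}\label{cor:minimax}
We have $\frac14\Omega(\delta)\le\eta\,\mathcal E_T\le16K\big(\Omega(\delta)+R\delta^2\big)$. If $Q$ is not a single point, then $\mathcal E_T=\Theta(\Omega(\frac1{2T})/\eta)$ as $T\to\infty$.
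\end{corollary}
\begin{proof}
The lower bound is \eqref{eq:lowconst}, with $F$ the indicator of $Q$. For the upper bound, let $\xi$ be a random point in $Q$. By \eqref{eq:scale}, $V((1-\theta)\bxi,\theta)$ is at most $4\delta^{-2}\Omega(\delta)$ for $\delta\le\theta\le1/2$, and at most $4V(0,1)\le4R$ for $\theta\ge1/2$. So the function equal to $4n(\delta^{-2}\Omega(\delta)+R)$ on $Q^n$ and to $+\infty$ elsewhere is a scaling bound at each $\theta_k$ with $k<T$. Now apply Theorem~\ref{thm:main}. The last claim holds because the Hessian is positive definite, so that $\liminf_{\theta\to0}\Omega(\theta)/\theta^2>0$.
\end{proof}

\begin{corollary}\label{cor:lp}
Let $h_n$ be the entropy on $\RR^n_+$, and let $1<p\le\infty$ and $M>0$. For large $n$, the minimax error over objectives having a maximizer with $n^{-1/p}\|\lbd^*\|_p\le M$ lies between
\[
\frac1{160}\cdot\frac{nM}{\eta\,T^{2-1/p}}\qquad\text{and}\qquad\frac K{1-1/p}\cdot\frac{nM}{\eta\,T^{2-1/p}}.
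\]
\end{corollary}
\begin{proof}
For the upper bound, take $U_i=MT^{1/p}$ in \eqref{eq:ent}. If $p<\infty$, then $\log_+t\le t^{p-1}/(p-1)$ gives $T\Psi(\lbd^*)\le nMT^{1/p}/(p-1)$. If $p=\infty$, then $\Psi(\lbd^*)=0$.

For the lower bound, let $\xi$ equal $U=M\delta^{-1/p}$ with probability $\delta$, and $0$ otherwise. Theorem~\ref{thm:lower} then gives $n^{-1/p}\|\lbd^*\|_p\le M$. When $\xi=U$, we have $(1-\delta)\bxi+\delta\xi\ge\frac32\bxi$, and $D_\varphi(\frac32\bxi,\bxi)\ge\bxi/10$. So the expectation in \eqref{eq:lowconst} is at least $\delta^2U/10$.
\end{proof}

\paragraph{Remark} Take $p=2$, $M=1$ and $\lbd_0=(1,\dots,1)$. Then $D_{h_n}(\lbd^*,\lbd_0)\le\sum_i(\lbd_i^*-1)^2\le2n$, while the error is of order $nT^{-3/2}$. Thus no deterministic entropic method satisfies \eqref{eq:yh} on all instances with a dimension-free $G$. Some relation between $\lbd_0$ and $\lbd^*$, as in Corollary~\ref{cor:primal}, is necessary.

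\section{Conclusions}
For the kernels of Assumption~\ref{ass:h}, the centered inequality \eqref{eq:cts} determines how far deterministic Bregman proximal methods can be accelerated in high dimension. It gives the exponential multiplier method the rate $\cO(1/(\sum_k\sqrt{\eta_k})^2)$ in both primal and dual, even when the optimal multiplier lies on the boundary.

Several questions remain. For matrix kernels, our bounds count subproblems: the center exists and does not depend on $d$, but we have no efficient procedure for computing it. We also have not treated arbitrary nonmonotone parameters, inexact subproblems, or lower bounds for randomized methods.

\end{document}
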